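# DISCRIMINABILITY IN NETWORKS WITH ARBITRARY WEIGHT SHARING AND FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shawe-Taylor showed that a feedforward Symmetry Network with a suitable analytic activation function fails to distinguish two binary inputs exactly when an automorphism of its dismembered network carries one to the other. We extend this characterisation to real inputs and arbitrary weight sharing, in which one weight may recur at any number of levels. The extension holds for every analytic activation that is not an algebraic function. We also remove the feedforward condition, for every analytic activation that is not an iterated integral of algebraic functions. In both cases inequivalent inputs give linearly independent output functions on an explicit plane in weight space. It follows that a message passing network with one neuron per vertex, and the same two parameters in every round, is as powerful as colour refinement. An example shows that it is not enough for the activation to be analytic and non-polynomial.

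**Key words.** Symmetry Network, weight sharing, recurrent network, discriminability, colour refinement, differential Galois group.

**AMS subject classifications.** 68T07, 05C60, 12H05.

## 1 Introduction

A Symmetry Network is a feedforward network whose weights are constant on the orbits of a group of automorphisms. The main theorem of Shawe-Taylor [13, Theorem 6.2] determines which binary inputs such a network can distinguish, provided the activation is analytic and 'differentiates positive polynomials'. The network is unfolded into a tree, its dismemberment, and two inputs give the same output for all weights precisely when they are related by an automorphism of the tree which preserves weight classes.

Later work has weakened the hypotheses on the activation and the inputs. For message passing networks on graphs the corresponding invariant is colour refinement [8, 15]. Amir *et al.* [1] and Bravo, Kozachinskiy and Rojas [5] showed that one neuron per vertex attains it with any non-polynomial analytic activation. Pacini *et al.* [9] give a recursive description of the real inputs identified by layered equivariant networks, stated for continuous non-polynomial activations.

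The proofs in [1, 5, 9, 13] depend on each level having weights of its own, which can be varied while the levels below are held fixed. This is impossible in a recurrent network. Nor does it help to know that almost all weights are good, since tied weights form a null set. Whether common weights can be used in every layer was left open in [5]. Kojelis and Lutz [6] have answered this for certain rational functions of $e^z$, with explicit integer weights, assuming Schanuel's conjecture. Other results on recurrent networks allow the update function to be designed for the purpose, as in the theorem of Scarselli *et al.* [12] on unfolding trees and the ReLU construction of Rosenbluth and Grohe [11].

We show that the dismemberment characterises discriminability for a given network with any pattern of sharing, and even with feedback (Theorem 5.1). No conjecture is assumed. Without feedback the activation may be any transcendental analytic function. With feedback we exclude a further small class, which leaves the sigmoid, tanh, exponential, Gaussian, sine, swish, GELU and softplus functions.

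Since the weights of a level can no longer be varied separately, we vary the activation functions instead. An identity between the nodes persists when each node is given its own nearby solution of the differential equation satisfied by the activation. These solutions are constrained, but any two of them can be chosen freely. This forces the equation to be linear, and then forces the identity component of its Galois group to be unipotent. Two of the tools are borrowed. Lemma 4.4 uses the classical argument bounding the abelian relations of a web (see [10]). Lemma 4.5 is the connection form argument of Blázquez-Sanz, Casale, Freitag and Nagloo [3], which descends from Ax [2].

## 2 Notation and Definitions

The activation function $f:\mathbb R\to\mathbb R$ is real analytic unless we say otherwise.

A *shared network* $\mathcal N$ is a finite directed graph in which loops and parallel connections are permitted. It has input nodes, a threshold node with value 1, and computational nodes, one of which is the output $\kappa$. Every connection ends at a computational node, and each computational node receives exactly one connection from the threshold node. The connections are partitioned into *weight classes* $1,\dots,K$. The only restriction on the partition is that a class containing a threshold connection contains no connection of another kind. The network is *feedforward* if it has no directed cycle. A Symmetry Network is the feedforward case in which the classes are the orbits of a group of automorphisms fixing $\kappa$.

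An *input* $\mathbf i$ assigns a real value to each input node. The *label* of a computational node $j$ is the vector $s_j\in\mathbb R^K$ whose $\ell$th entry is the sum of the values reaching $j$ from input and threshold nodes along connections of class $\ell$. For computational nodes $j,k$, the vector $n_{jk}\in\mathbb Z^K$ counts the connections of each class from $k$ to $j$. Given weights $\theta\in\mathbb R^K$, the net inputs satisfy

$$z_j=\theta\cdot s_j+\sum_k(\theta\cdot n_{jk})f(z_k).\tag{1}$$

The *activation* of $j$ is $f(z_j)$, and the output is $F_{\mathcal N}(\theta,\mathbf i)=f(z_\kappa)$.

In a feedforward network (1) has a unique solution for every $\theta$. In a network with cycles we take $\theta$ close to the subspace on which all non-threshold weights vanish. The right side of (1) is then a contraction near the vector of thresholds. We take its fixed point, which is analytic in $\theta$, and identities in $\theta$ are understood to hold near this subspace. We write $\mathbf i_1\cong_{\mathcal N}\mathbf i_2$ if $F_{\mathcal N}(\theta,\mathbf i_1)\equiv F_{\mathcal N}(\theta,\mathbf i_2)$.

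The *dismembered tree* $T(j,\mathbf i)$ has a vertex for each directed walk through computational nodes that ends at $j$. The root is the walk of length zero. The parent of any other walk is obtained by removing its first connection, and the edge between them is coloured with the class of that connection. Each walk carries the label of its first node. Isomorphisms must preserve roots, colours and labels. The tree may be infinite when there is feedback.

For a Symmetry Network and binary inputs, $T(\kappa,\mathbf i_1)\cong T(\kappa,\mathbf i_2)$ is the condition of [13, Theorem 6.2]. The dismemberment used there keeps the inputs as leaves, where we record only their sums. However, nodes with the same threshold class lie in the same orbit, and so have equally many input connections in each class. Equal sums of binary values then allow the leaves to be matched.

Let $m$ bound the in-degrees. A vector $\lambda\in\mathbb R^K$ is *separating* for a finite collection of inputs if $s\mapsto\lambda\cdot s$ is injective on the finite set consisting of $\{0,\dots,m\}^K$ and all the labels. This excludes only finitely many hyperplanes. For binary inputs we may take $\lambda_\ell=(m+1)^{\ell-1}$. We write $\theta_\lambda(b,w)$ for the weights which give class $\ell$ the value $b+w\lambda_\ell$ if it is a threshold class, and $w\lambda_\ell$ otherwise.

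A function is *transcendental* if it is not algebraic over $\mathbb C(z)$. A holomorphic function $h$ is of *logarithmic type* if, on some disc, there are non-zero algebraic functions $a_1,\dots,a_n$ for which the sequence

$$h_0=h,\qquad h_k=(h_{k-1}/a_k)'$$

ends with $h_n=0$. Thus $h$ is an iterated integral of algebraic functions. Examples are the algebraic functions themselves, $\log z$ and $\arctan z$.

**Proposition 2.1** *A function of logarithmic type continues analytically along all paths avoiding a certain finite set. It and its derivatives have at most polynomial growth in sectors at each point of this set and at infinity. In particular, if some derivative $f^{(k)}$, $k\ge0$, extends to a meromorphic function on $\mathbb C$ which is not rational, then $f$ is not of logarithmic type.*

**Proof:** Take the set of singularities of all branches of the $a_k$. Continuation and polynomial growth are preserved by multiplication by $a_k$ and by integration. Cauchy's estimates give the bounds on derivatives. A meromorphic function with finitely many poles and polynomial growth is rational. ∎

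The last statement applies to all the activations listed in the introduction, with $k=1$ for softplus and $k=0$ for the others.

## 3 Identities Caused by Sharing

When a weight recurs along a path, nodes may satisfy identities which their trees do not explain. In the following examples every threshold is $b$, every other connection has weight $w$, and $y_j=f(z_j)$.

**Example 3.1** *Let $f(z)=\sqrt{1+z^2}$, which is analytic on $\mathbb R$ and not a polynomial. The nodes*

$$z_0=b,\quad z_1=b+w(y_0+y_1),\quad z_2=b+2w(y_0+y_2),\quad z_3=b+w(y_0+3y_1+2y_3)$$

*satisfy $y_3+3y_1\equiv y_0+3y_2$.*

To see this put $b=\sinh\tau$, $w=\tanh(\alpha/2)$ and $2w=\tanh(\beta/2)$. The formula

$$\sinh r-\sinh s=\tanh\frac{r-s}{2}\,(\cosh r+\cosh s)$$

shows that $z_0,\dots,z_3$ are the hyperbolic sines of $\tau$, $\tau+\alpha$, $\tau+\beta$ and $\tau+\alpha+\beta$. Since $e^\alpha=(1+w)/(1-w)$ and $e^\beta=(1+2w)/(1-2w)$, we have

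$$e^{\alpha+\beta}+3e^\alpha=1+3e^\beta .$$

Replacing $w$ by $-w$ gives the same equation for $-\alpha,-\beta$, and the identity follows.

Now add a node $p$ receiving $y_3+3y_1$ and a node $q$ receiving $y_0+3y_2$. Give each an input node of its own, and connect both to the output. The inputs $(1,0)$ and $(0,1)$ are indistinguishable. Their trees are not isomorphic, because $q$ has a leaf among its children and $p$ does not.

**Example 3.2** *Let $f(z)=1/z$ near $z=1$. The feedforward nodes*

$$z_0=b,\quad z_1=b+wy_0,\quad z_2=b+2wy_0,\quad z_3=b+wy_1$$

*satisfy $2y_3\equiv y_0+y_2$, both sides being $2(b^2+w)/(b^3+2bw)$.*

Both activations are algebraic. We shall see that for feedforward networks this is unavoidable.

## 4 Independence of Activations

In this section $f$ is holomorphic near a point $b_0\in\mathbb C$, and $x_i,a_{ij}$ are constants. The system

$$z_i=b+w\Big(x_i+\sum_{j=1}^N a_{ij}f(z_j)\Big),\qquad i=1,\dots,N,\tag{2}$$

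has a unique holomorphic solution near $(b,w)=(b_0,0)$ with $z_i(b,0)=b$. We may move $b_0$ slightly whenever convenient. The system is *triangular* if $a_{ij}=0$ for $j\ge i$. Our aim is to exclude, when the functions $z_i$ are distinct, a *relation*

$$c_0+\sum_{i=1}^N c_if(z_i)\equiv0,\qquad (c_1,\dots,c_N)\ne0,\tag{3}$$

with constant coefficients.

A partition of the indices is *equitable* if $x_i$, and $\sum_{j\in C}a_{ij}$ for each block $C$, depend only on the block containing $i$. Grouping together indices with the same function $z_i$ gives the *solution partition*. Keeping the least index of each group, and collecting equal terms, gives the *reduced system*. It has the form (2), its solutions are distinct, and it is triangular if (2) is.

**Lemma 4.1** *(i) The solution of (2) is constant on the blocks of any equitable partition.*

*(ii) If the reduced system has no relation, then the solution partition is equitable.*

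**Proof:** (i) An equitable partition defines a system with one equation for each block. Its solution also solves (2), and the solution of (2) is unique.

(ii) If $z_i=z_{i'}$, subtract their equations and divide by $w$. With $z_C$ denoting the common function on the block $C$, we get

$$x_i-x_{i'}+\sum_C\Big(\sum_{j\in C}(a_{ij}-a_{i'j})\Big)f(z_C)\equiv0 .$$

All the coefficients must vanish. ∎

We need a standard property of Zariski closures of leaves (compare [4]).

**Lemma 4.2** *Let $(t,g)$ be holomorphic coordinates near a point $p$ of complex affine space. Suppose that the coordinate vector fields $\partial/\partial t_k$ are rational and regular at $p$. Let $S$ be a small polydisc about $p$ in $\{g=g(p)\}$, and let $W$ be its Zariski closure. Then $W$ is irreducible, and every non-empty open subset of $S$ is Zariski dense in it. Near $p$ we have $W=\{(t,g):g\in X\}$ for a complex manifold $X$.*

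**Proof:** The first two claims follow from the identity theorem. Let a polynomial $Q$ vanish on $S$. Its iterated $t$-derivatives also vanish on $S$. They are rational functions whose denominators are powers of a fixed polynomial that is non-zero at $p$, so they vanish on $W$ near $p$. By Taylor's theorem $Q$ vanishes at $(t',g)$ whenever $(t,g)\in W$. Hence $W$ is locally the product of a polydisc and an analytic set $X$. By density some point of $S$ near $p$ is a smooth point of $W$, so $X$ is smooth at $g(p)$. ∎

From here until the end of Lemma 4.7 we assume that the $z_i$ are distinct, and that $f$ is transcendental and satisfies an algebraic differential equation over $\mathbb C(z)$. After moving $b_0$ we can write

$$f(z)=y(u(z)),\qquad u'=\xi(z,u),\qquad u(b_0)=o,\tag{4}$$

where $u$ takes values in $\mathbb C^d$, $y$ is a linear form, and $\xi$ is rational and regular at $(b_0,o)$. Indeed, take an equation $Q(z,f,\dots,f^{(n)})=0$ of least order and then of least degree. Then $\partial Q/\partial f^{(n)}$ does not vanish identically along $f$. Differentiating the equation gives (4) with $u=(f,\dots,f^{(n)})$.

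The following construction applies to any presentation (4). Let $U(z;g)$ be the solution of the differential equation with $U(b_0;g)=g$, and put

$$\Phi(z;g)=y(U(z;g)).$$

Let $V$ be the Zariski closure of the graph of $u$. The equation $u=U(z;g)$ defines coordinates $(z,g)$ near $(b_0,o)$. By Lemma 4.2, $V$ is locally $\{g\in Y\}$ for a manifold $Y$ through $o$.

On the affine space with coordinates $(b,w,u_1,\dots,u_N)$, where $u_i\in\mathbb C^d$, define the polynomials

$$Z_i=b+w\Big(x_i+\sum_j a_{ij}\,y(u_j)\Big).$$

Near $p_0=(b_0,0,o,\dots,o)$ define $g_i$ by $u_i=U(Z_i;g_i)$. At $p_0$ each $dZ_i$ is a combination of $db$ and $dw$ alone, so $(b,w,g_1,\dots,g_N)$ are coordinates. Their vector fields $\partial/\partial b$ and $\partial/\partial w$ are found by solving the linear equations

$$du_i=\xi(Z_i,u_i)\,dZ_i$$

for the $du_i$. By Cramer's rule they are rational and regular at $p_0$.

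The surface $S$ on which every $g_i$ equals $o$ consists of the points $(b,w,u(z_1),\dots,u(z_N))$ given by (2). By Lemma 4.2 its Zariski closure $W$ is locally $\{g\in X\}$ for a manifold $X$. Each map $(Z_i,u_i)$ sends $S$, and hence $W$, into $V$. Therefore $X\subseteq Y^N$. Let $TX$ and $TY$ be the tangent spaces at $(o,\dots,o)$ and $o$.

**Lemma 4.3** *(i) For $i\ne j$, the projection $TX\to TY\times TY$ onto the components $i$ and $j$ is surjective.*

*(ii) If (3) holds, then*

$$c_0+\sum_i c_i\Phi(b;g_i)=0\qquad\text{for all } b \text{ near } b_0 \text{ and all } g\in X.\tag{5}$$

**Proof:** (i) The functions $z_i$ and $w$ are local coordinates on the $(b,w)$ plane. If $dz_i\wedge dz_j\equiv0$, then $z_j$ is a function of $z_i$ alone. Setting $w=0$ shows that this function is the identity, contrary to $z_i\neq z_j$. So the image of $(z_i,z_j)$ contains an open set, and the polynomial map

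$$(Z_i,u_i,Z_j,u_j):W\to V\times V$$

is dominant. It is therefore a submersion on a dense Zariski open subset of $W$, which contains a point of $S$ near $p_0$. At that point compose it with the local projection $V\times V\to Y\times Y$. The composite is a submersion, and it is the map $(b,w,g)\mapsto(g_i,g_j)$.

(ii) The polynomial $c_0+\sum c_iy(u_i)$ vanishes on $S$, hence on $W$. When $w=0$ we have $Z_i=b$, and so $y(u_i)=\Phi(b;g_i)$. ∎

**Lemma 4.4** *If (3) holds, then $f$ satisfies a non-zero homogeneous linear differential equation over $\mathbb C(z)$.*

**Proof:** Since $f$ is not constant, $N\ge2$. Let $R$ be the vector space of tuples $(h_1,\dots,h_N)$ of holomorphic germs on $Y$ which vanish at $o$ and satisfy $\sum h_i(g_i)=0$ on $X$. We first show that $R$ has finite dimension.

Take a non-zero tuple, and let $k$ be the least order of vanishing of its members. Their terms $Q_i$ of degree $k$ satisfy $\sum Q_i(t_i)=0$ for $t\in TX$. Fix $i$ with $Q_i\ne0$. For each $j\ne i$, Lemma 4.3(i) provides a vector of $TX$ whose $j$th component is zero and whose $i$th component is arbitrary. Differentiating along these $N-1$ vectors removes every term except the $i$th. Hence all derivatives of $Q_i$ of order $N-1$ vanish, and $k\le N-2$. A member of $R$ is thus determined by its Taylor coefficients of order at most $N-2$.

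By (5), the tuple with members $c_i(\Phi(b;\cdot)-\Phi(b;o))$ lies in $R$ for each $b$. So the functions $\Phi(b;\cdot)$, on a connected neighbourhood of $o$ in $Y$, lie in a single space of some finite dimension $r$. Their derivatives in $b$ lie in that space too.

Put $P_k=(\partial_z+\xi\cdot\partial_u)^ky$, a rational function on $V$. Then

$$P_k(z,U(z;g))=\partial_z^k\Phi(z;g).$$

It follows that, near $(b_0,o)$, the functions $P_0,\dots,P_r$ are linearly dependent over $\mathbb C$ on each fibre of $z:V\to\mathbb C$.

Choose a transcendence basis of $\mathbb C(V)$ over $\mathbb C(z)$. The associated partial derivatives are commuting rational vector fields tangent to these fibres. Their field of constants $A$ consists of the elements algebraic over $\mathbb C(z)$, and is a finite extension of $\mathbb C(z)$. For any monomials $D_0,\dots,D_r$ in these derivations, $\det(D_jP_k)$ vanishes on a non-empty open subset of $V$, and so is zero. The Wronskian criterion [7, Chapter II, §1] states that the vanishing of all these determinants is equivalent to linear dependence over the constants.

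Restriction to the graph of $u$ identifies $\mathbb C(V)$ with $\mathbb C(z,u(z))$, and $P_k$ with $f^{(k)}$. So $f,\dots,f^{(r)}$ are linearly dependent over $A$. As $A$ is closed under $d/dz$, the derivatives of $f$ span a space of finite dimension over $A$, and hence over $\mathbb C(z)$. ∎

Suppose now that $f$ satisfies a linear equation $Lf=0$ over $\mathbb C(z)$, of least order $n$. Let $u'=B(z)u$ be its companion system, with $b_0$ not a pole of $B$, and let $u(z)$ be the fundamental matrix with $u(b_0)=I$. With $e=(1,0,\dots,0)$, the entries of $eu(z)$ are a basis of solutions of $L$. Thus $f=eu(z)v$ for a constant vector $v$. We repeat the construction of $W$ and $X$ with this presentation, for which

$$U(z;g)=u(z)g,\qquad \Phi(z;g)=eu(z)gv .$$

We use the following facts about the differential Galois group $G\subseteq GL_n(\mathbb C)$ of $L$ [14, Chapters 1, 2 and 5]. Its identity component is $G^\circ$ and its Lie algebra is $\mathfrak g$.

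* (G1) The algebraic group $G$ consists of the $g$ for which $u(z)g$ satisfies every polynomial relation over $\mathbb C(z)$ satisfied by $u(z)$. It acts on the differential field $\mathbb C(z,u(z))$ by $u\mapsto ug$.
* (G2) The elements of this field fixed by $G^\circ$ are those algebraic over $\mathbb C(z)$.
* (G3) A $G$-invariant subspace of solutions is the solution space of a linear equation over $\mathbb C(z)$.
* (G4) (Fuchs, Schlesinger.) If all solutions have at most polynomial growth in sectors at every singular point, including infinity, then the monodromy group is Zariski dense in $G$.

By (G1), $Y$ is a neighbourhood of $I$ in $G$. By (G2), $\mathfrak gv\ne0$, since $f$ is transcendental. Write $\mathfrak h=TX\subseteq\mathfrak g^N$.

**Lemma 4.5** *For $h\in\mathfrak h$ the vector field $g\mapsto gh$ is tangent to $X$. Consequently $\mathfrak h$ is a Lie algebra, and $X$ coincides with $\exp\mathfrak h$ near the identity.*

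**Proof:** Following [3], consider the rational matrix valued forms

$$\Omega_i=u_i^{-1}\big(du_i-B(Z_i)u_i\,dZ_i\big).$$

Since $u_i=u(Z_i)g_i$, we have $\Omega_i=g_i^{-1}dg_i$ near $p_0$. Let $\chi$ be a linear form on $N$-tuples of matrices which vanishes on $\mathfrak h$. The restriction of $\chi(\Omega_1,\dots,\Omega_N)$ to $W$ is a rational 1-form which vanishes at every point of $S$ near $p_0$. By density it is zero. Hence $g^{-1}T_gX\subseteq\mathfrak h$ for $g\in X$, with equality by dimension. The last two claims follow by taking brackets and flows of the tangent vector fields. ∎

**Lemma 4.6** *(i) If (3) holds, then $G^\circ$ is unipotent.*

*(ii) If $G^\circ$ is unipotent, then every solution of $L$ is of logarithmic type.*

**Proof:** (i) Equation (5) now reads

$$c_0+\sum_j c_j\,eu(b)g_jv=0\qquad(g\in X).\tag{6}$$

Fix $i$ with $c_i\neq0$, and take any $h_1,\dots,h_{N-1}\in\mathfrak g$. Assign these matrices to the indices $j\ne i$. By Lemma 4.3(i), for each such $j$ there is an element of $\mathfrak h$ whose $j$th component is zero and whose $i$th component is the assigned matrix. By Lemma 4.5 we may differentiate (6) along the corresponding vector fields in turn. Only the $i$th term survives. Taking the fields in the appropriate order and evaluating at the identity gives

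$$eu(b)\,h_1\cdots h_{N-1}v=0$$

for all $b$. Thus $h_1\cdots h_{N-1}v=0$.

The vectors annihilated by all such products form a $G$-invariant subspace containing $v$. By (G3) and the minimality of $n$ it is $\mathbb C^n$. So $\mathfrak g$ consists of nilpotent matrices, and $G^\circ$ is unipotent.

(ii) Let $E\neq0$ be a finite dimensional subspace of $\mathbb C(z,u(z))$ on which $G^\circ$ acts unipotently. It contains a fixed element $a\ne0$, which is algebraic by (G2). The map $h\mapsto(h/a)'$ commutes with $G^\circ$ and annihilates $a$. Its image is therefore a space of the same kind and of smaller dimension. Starting from the solution space of $L$, we reach zero in at most $n$ steps. ∎

The remaining case is handled by monodromy.

**Lemma 4.7** *If $G^\circ$ is unipotent and (2) is triangular, then $\mathfrak h=\mathfrak g^N$.*

**Proof:** We use induction on $N$. We first claim that

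$$b,\ w,\ f(z_1),\dots,f(z_{N-1})$$

are algebraically independent. This is clear for $N=1$. Otherwise apply the induction hypothesis to the first $N-1$ equations. Their variety $W'$ is locally $\{(b,w,g):g\in G^{N-1}\}$. At $w=0$ we have $y(u_j)=eu(b)g_jv$. Since $\mathfrak gv\neq0$, this function of $g_j$ has non-zero differential at $I$ for some $b$ near $b_0$. Hence

$$\rho=(b,w,y(u_1),\dots,y(u_{N-1}))$$

is a submersion at a point of $W'$. A polynomial relation among the listed functions would hold throughout $W'$, so there is none.

It follows that $\rho:W\to\mathbb C^{N+1}$ is dominant. By triangularity $Z_i=b+w\zeta_i$, where $\zeta_i$ is an affine function of $y(u_1),\dots,y(u_{N-1})$. These affine functions are distinct because the $z_i$ are. Choose $q\in W$ near $p_0$ at which $\rho$ is a submersion and the $\zeta_i$ have distinct values.

Fix $y(u_1),\dots,y(u_{N-1})$ at their values at $q$. Intersect $W$ also with an affine subspace through $q$ complementary to the tangent space of the fibre of $\rho$. Near $q$ the result is a smooth algebraic surface with local coordinates $(b,w)$. On it the $\zeta_i$ are distinct constants, and the $u_i$ are algebraic functions $u_i(b,w)$.

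By Lemma 4.5,

$$\big(u(b+w\zeta_i)^{-1}u_i(b,w)\big)_{i=1}^N\in H,\qquad\text{where } H=\exp\mathfrak h .\tag{7}$$

Here $H$ is an algebraic group, being the exponential of a Lie subalgebra of the Lie algebra of a unipotent group.

Let $P$ be the set of poles of $B$, and let $M$ be the monodromy group of $u(z)$. Choose an algebraic curve $D\subset\mathbb C^2$ which contains the lines $b+w\zeta_i=p$ for $p\in P$, and outside which all branches of the $u_i(b,w)$ are holomorphic. Continuation round a loop in $\mathbb C^2\setminus D$ multiplies each $u(b+w\zeta_i)$ on the right by some $M_i\in M$.

Every tuple of $M^N$ arises in this way. Indeed, take a line $w=w_1$ not contained in $D$, with $|w_1|$ so large that the sets $P-w_1\zeta_i$ lie in disjoint discs. Loops in the $i$th disc, perturbed to avoid $D$, give all of $M$ in the $i$th place and the identity elsewhere. Joining them to the base point only conjugates this subgroup within $M^N$, which leaves it unchanged.

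The loops which return all the algebraic functions $u_i(b,w)$ to their original branches form a subgroup of finite index. Since $H$ is defined by polynomial equations, (7) persists under continuation round such a loop, and so $(M_1,\dots,M_N)\in H$. Thus $H$ contains a subgroup of finite index in $M^N$. By Lemma 4.6(ii), Proposition 2.1 and (G4), $M^N$ is Zariski dense in $G^N$. Hence $H\supseteq(G^\circ)^N$. ∎

We now drop the standing assumptions on $f$ and combine the lemmas.

**Theorem 4.1** *Suppose that the solutions $z_1,\dots,z_N$ of (2) are distinct. Suppose also that either $f$ is not of logarithmic type, or $f$ is transcendental and (2) is triangular. Then $1,f(z_1),\dots,f(z_N)$ are linearly independent over $\mathbb C$.*

**Proof:** In both cases $f$ is transcendental. Assume that (3) holds.

First let $f$ satisfy an algebraic differential equation. By Lemma 4.4 it satisfies a linear one. By Lemma 4.6, $G^\circ$ is unipotent and $f$ is of logarithmic type. The system must then be triangular, so $\mathfrak h=\mathfrak g^N$ by Lemma 4.7. We may therefore differentiate (6) in the single variable $g_i$, for an $i$ with $c_i\ne0$. This gives $\mathfrak gv=0$, a contradiction. In particular the theorem holds for the exponential function and every system (2).

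Now let $f$ satisfy no algebraic differential equation. Expand the left side of (3) in powers of $w$. Each coefficient is a polynomial in $f(b),f'(b),\dots$, and the polynomial depends only on the constants $x_i,a_{ij},c_i$. All these polynomials must be zero. Hence (3) also holds for the exponential function and the corresponding solutions $\tilde z_i$ of (2).

By the case already proved and Lemma 4.1(ii), the solution partition of the $\tilde z_i$ is equitable. By Lemma 4.1(i) the $z_i$ are constant on its blocks, which are therefore singletons. So the $\tilde z_i$ are distinct and satisfy a relation, contradicting the theorem for the exponential function. ∎

## 5 Discriminability of Shared Networks

We can now prove the main result.

**Theorem 5.1** *Let $\mathcal N$ be a shared network whose activation function $f$ is analytic and transcendental. If $\mathcal N$ has a cycle, assume also that $f$ is not of logarithmic type. Let $\mathbf i_1,\mathbf i_2$ be real inputs, and let $\lambda$ be separating for them. Then the following are equivalent:*

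*(a) $\mathbf i_1\cong_{\mathcal N}\mathbf i_2$;*

*(b) $F_{\mathcal N}(\theta_\lambda(b,w),\mathbf i_1)\equiv F_{\mathcal N}(\theta_\lambda(b,w),\mathbf i_2)$ as functions of $b$ and $w$;*

*(c) $T(\kappa,\mathbf i_1)\cong T(\kappa,\mathbf i_2)$.*

*Moreover, take finitely many pairs $(j,\mathbf i)$ whose trees $T(j,\mathbf i)$ are pairwise non-isomorphic, and let $\lambda$ be separating for their inputs. Then their activations at $\theta_\lambda(b,w)$, together with the constant 1, are linearly independent functions of $(b,w)$.*

**Proof:** We begin with the last statement. Take one copy of the network for each input concerned, and form the disjoint union. At $\theta_\lambda(b,w)$ the equations (1) become (2), with

$$x_j=\lambda\cdot s_j,\qquad a_{jk}=\lambda\cdot n_{jk}.$$

If $\mathcal N$ is feedforward, number the nodes so that the system is triangular. By Theorem 4.1 the reduced system has no relation. By Lemma 4.1(ii) the solution partition is equitable.

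Let $j,j'$ lie in the same block. Since $\lambda$ is separating,

$$s_j=s_{j'}\qquad\text{and}\qquad\sum_{k\in C}n_{jk}=\sum_{k\in C}n_{j'k}\quad\text{for every block } C.\tag{8}$$

So the connections entering $j$ and $j'$ from computational nodes can be matched in a way that preserves both the weight class and the block of origin. Applying these matchings successively, outwards from the roots, gives an isomorphism between the trees of $j$ and $j'$. Nodes with non-isomorphic trees thus lie in different blocks, and the independence follows from the absence of a relation in the reduced system.

In particular (b) implies (c). Clearly (a) implies (b).

To show that (c) implies (a), partition the computational nodes of the two copies by the isomorphism type of their trees. This partition satisfies (8). For every $\theta$, therefore, the right side of (1) preserves the space of vectors that are constant on blocks. The vector of thresholds lies in this space, and iteration from it converges to the solution, in finitely many steps if $\mathcal N$ is feedforward. So the two outputs agree. ∎

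The implication from (b) to (c) uses $f$ only near one point. Hence for feedforward networks the theorem holds for any function $f:\mathbb R\to\mathbb R$ which is analytic and transcendental on some interval, such as the exponential linear unit.

For analytic $f$, a single choice of weights serves for all feedforward networks at once.

**Corollary 5.1** *Let $f$ be analytic and transcendental. Fix $K$, the set of threshold classes, and a vector $\lambda$ whose entries are linearly independent over $\mathbb Q$. For almost every $(b,w)\in\mathbb R^2$ the following holds across all feedforward shared networks with these classes and all rational inputs. The activations at $\theta_\lambda(b,w)$ of nodes with pairwise non-isomorphic trees are linearly independent over $\mathbb Q$.*

**Proof:** The vector $\lambda$ is separating for all rational inputs, and finitely many networks can be regarded as one. By Theorem 5.1, each non-trivial rational combination of such activations is a non-zero analytic function on $\mathbb R^2$, so its zero set is null. There are only countably many combinations. ∎

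The hypothesis of [13, Theorem 6.2] excludes polynomials, since it makes $f(x),f(2x),\dots$ linearly independent. It does not expressly exclude other algebraic functions. For completeness we cover these in the original setting. The next result is in substance known [1, 5, 9].

**Proposition 5.1** *For a Symmetry Network, (a) and (c) are equivalent for every non-polynomial analytic $f$.*

**Proof:** The proof that (c) implies (a) is unchanged. For the converse, let $J,J'$ be sets of equal size in one orbit $O$ of computational nodes. Suppose that the total activation of $J$ under $\mathbf i_1$ is identically that of $J'$ under $\mathbf i_2$. We show by induction on the level of $O$ that their trees can be matched isomorphically. Taking $J=J'=\{\kappa\}$ then gives the result.

The weights entering $O$ do not affect lower levels. Write the net inputs as $\tau+\zeta_j$ and $\tau+\zeta'_j$, where $\tau$ is the threshold of $O$. Multiply the other weights entering $O$ by $t$, and differentiate $k$ times at $t=0$. Since $f^{(k)}\not\equiv0$, we obtain

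$$\sum_{j\in J}\zeta_j^k\equiv\sum_{j\in J'}(\zeta'_j)^k\qquad(k\ge1).$$

The analytic functions of the weights form an integral domain. So by Newton's identities the $\zeta_j$ are a rearrangement of the $\zeta'_j$. For each matched pair of nodes, compare the coefficients of each weight entering $O$. For classes coming from inputs this gives equality of labels. For the other classes it gives the hypothesis of the induction at a lower level. ∎

## 6 Application

Colour refinement starts with all vertices of a graph coloured alike. In each round it replaces the colour of a vertex by the pair consisting of that colour and the multiset of colours of its neighbours. The resulting partitions stabilise at the coarsest equitable partition of the adjacency matrix. Vertices of different graphs are compared in the disjoint union.

**Proposition 6.1** *(i) Let $f$ be analytic and transcendental, and define*

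$$h_0(v)=1,\qquad h_{t+1}(v)=f\Big(b+w\Big(\sqrt2\,h_t(v)+\sum_{v'\sim v}h_t(v')\Big)\Big).$$

*For almost every $(b,w)$ the following holds for all $t$ and all finite graphs. Two vertices have the same value of $h_t$ exactly when they have the same colour after $t$ rounds. Two graphs have the same value of $\sum_v h_t(v)$ exactly when they have the same multiset of colours after $t$ rounds.*

*(ii) Let $f$ be analytic and not of logarithmic type, and for small $w$ let $h$ be the equilibrium*

$$h(v)=f\Big(b+w\sum_{v'\sim v}h(v')\Big).$$

*Two vertices give the same function of $(b,w)$ exactly when they have the same stable colour. Two graphs give the same function $\sum_v h(v)$ exactly when colour refinement does not distinguish them.*

**Proof:** (i) The case $t=0$ is trivial. Take input nodes $(v,0)$ with value 1, and computational nodes $(v,t)$ for $t\ge1$ up to the required round. Use three classes, for the thresholds, the connections from the same vertex, and the connections from neighbours. The tree of $(v,1)$ records the degree of $v$. The tree of $(v,t+1)$ records the tree of $(v,t)$ and the multiset of trees of its neighbours. By induction, trees correspond exactly to colours. Now apply Corollary 5.1 with $\lambda=(\sqrt3,\sqrt2,1)$. Renaming the threshold $b+\sqrt3\,w$ as $b$ preserves null sets.

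(ii) Use (2) with $x=0$ and the adjacency matrix of the disjoint union. By Theorem 4.1 and both parts of Lemma 4.1, the solution partition is the coarsest equitable partition. The activations of its blocks are linearly independent, which gives both statements. ∎

Part (i) answers the question about common weights from [5] unconditionally for all transcendental analytic activations, provided a common threshold is allowed. Unlike the conditional result of [6], it does not give rational weights or a zero threshold.

We can also sharpen the application in [13]. The network $\mathcal N_n$ of [13, Example 7.1] has a node for each subset of $\{1,\dots,n\}$ of size at least two. The pairs are the inputs, and each set feeds the sets containing it that have one more element. It has $2(n-2)$ parameters.

**Proposition 6.2** *Let $f$ be analytic and transcendental. In every $\mathcal N_n$ give all thresholds the value $b$ and all other connections the weight $w$. For almost every $(b,w)$, these networks give different outputs on all non-isomorphic graphs of each order $n\ge3$ if and only if the graph reconstruction conjecture holds.*

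**Proof:** By [13, Theorem 6.2 and Proposition 7.1], the conjecture holds exactly when non-isomorphic graphs have non-isomorphic trees with respect to the original classes. In these trees the original classes are determined by the distance from the root. Merging them into two classes therefore does not change which trees are isomorphic. Apply Theorem 5.1 and Corollary 5.1 with $\lambda=(\sqrt2,1)$, renaming the threshold as before. ∎

## 7 Conclusions

The description of discriminability by the dismembered network needs neither a group, nor separate weights at separate levels, nor the absence of feedback. For the activations covered by Theorem 5.1, tying weights loses only the information that is lost by merging the corresponding classes in the tree. Example 3.1 shows that this is false for general non-polynomial analytic activations.

Two cases are not settled here. The first is that of feedforward networks with tied levels and a non-polynomial algebraic activation which is analytic on all of $\mathbb R$. Example 3.2 shows that an argument for this case would have to use more than the failure of $f$ to be a polynomial near a point. The second is that of networks with feedback and a transcendental activation of logarithmic type, such as $\arctan$. Our results also give no lower bound on the difference between distinct outputs, and it would be useful to know how much numerical precision is lost by tying the weights.
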